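# The Capacity of the Edge Lasso over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge lasso, or graph fused lasso, recovers some piecewise constant patterns exactly at very weak signal-to-noise ratios (SNR). Sharpnack, Rinaldo and Singh noticed that in their example the pattern could have been found by cutting the graph before seeing the data. They asked whether the edge lasso ever does more. We answer this question for arbitrary graphs, allowing the tuning parameter to be chosen by an oracle that sees both the data and the truth.

On particular families of patterns it does more: we give one where it needs SNR $n^{-1/4}\sqrt{\log n}$, while a priori cuts and edge thresholding need $\sqrt{\log n}$. Our main results show that this advantage is limited on every graph. All exactly recoverable patterns are close to unions of large cells of a random partition that ignores the data. At any fixed SNR, the largest number of patterns recoverable on a weighted graph with $n$ vertices is $\exp(n/(\log n)^{1+o(1)})$. A priori cuts already achieve this, whereas unrestricted estimators achieve $\exp(\Theta(n))$. Under strict dual feasibility we determine the logarithm of the number up to a constant factor, including at vanishing SNR.

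## 1 Introduction

We study how much can be recovered exactly by total variation denoising on a network. Let $G=(V,E)$ be a connected graph with $n$ vertices and positive edge weights $w_e$. The data are

$$y=\beta+\epsilon,\qquad \beta\in[0,\delta]^V,\qquad \epsilon\sim N(0,I).$$

For a two-valued signal $\beta=\delta 1_A$, the number $\delta$ is the SNR. For other signals it bounds the range. Let $(Dx)_e=w_e(x_{e^+}-x_{e^-})$. The **edge lasso** [15, 16] is

$$\hat\beta_\lambda=\arg\min_x\ \tfrac12\|y-x\|_2^2+\lambda\|Dx\|_1 .$$

It is *sparsistent* when $\operatorname{sign}(D\hat\beta_\lambda)=\operatorname{sign}(D\beta)$ with probability tending to one.

The reason to use a graph is to find patterns too faint to see at single vertices. Sharpnack, Rinaldo and Singh [15] showed that the edge lasso can be sparsistent with $\delta\to0$, while thresholding differences across edges requires $\delta\gtrsim\sqrt{\log n}$. Their example consists of loosely joined cliques, which are visible in the graph itself. They left open whether the edge lasso can outperform both edge thresholding and such a priori cuts in exact recovery.

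Later work treats pattern recovery on the chain [12], estimation error [4, 7], approximate localization by $\ell_0$ penalties [18], and the structure of solutions [2, 3]. We know of no bound, beyond Shannon's, on the whole collection of patterns that a graph makes recoverable. The closest result in spirit is Kashyap's theorem [9] that certain graph-based linear codes with efficient maximum likelihood decoding cannot be asymptotically good. Our families have no linear structure.

We adopt a generous notion of success, which strengthens the upper bounds.

**Definition 1.1.** A nonempty set $A\subsetneq V$ is **recoverable** if $A=\{v:\beta_v>t\}$ for some $\beta\in[0,\delta]^V$ and $t$, and one of the following events has probability at least $0.99$.

1. For some $\lambda\ge0$, $\operatorname{sign}(D\hat\beta_\lambda)=\operatorname{sign}(D\beta)$.
2. For some $\lambda\ge 0$ and $\tau$, $A=\{v:\hat\beta_{\lambda,v}>\tau\}$.

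The number of recoverable sets is denoted $N(G,\delta)$.

The second event covers the thresholded edge lasso. It also covers minimum cut segmentation, that is, MAP estimation under a ferromagnetic Ising prior with uniform field [6], whose output is a level set of $\hat\beta_\lambda$ [1].

Write $M=n\delta^2$. Theorem 4.3 shows that recoverable sets are nearly unions of a priori cells of size about $\delta^{-2}\log M$. Theorem 5.2 counts the recoverable sets. Together with Proposition 5.4 it gives, for fixed $\delta$ and large $n$,

$$c_\delta\,\frac{n}{\log n}\ \le\ \max_G\ \log N(G,\delta)\ \le\ C_\delta\,\frac{n(\log\log n)^7}{\log n}.$$

Thus the edge lasso, viewed as a decoder, has essentially the rate of a repetition code. Convexity alone does not force this, since linear programming decodes codes of positive rate [5]. Proposition 5.3 supplies the example requested in [15].

### 1.1 Mathematical Preliminaries

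We write $\partial A$ for the edges leaving $A$ and $|\partial A|=\|D1_A\|_1$ for their weight. The function $|\partial A|$ is submodular. The distance between sets is $|A\triangle B|$. We put $x(A)=\sum_{v\in A}x_v$ and $\bar x_A=x(A)/|A|$. The letters $c,C$ denote positive universal constants, and $M$ always exceeds a large universal constant $M_0$.

The optimality conditions for the edge lasso are

$$y-\hat\beta=\lambda D^\top z,\qquad \|z\|_\infty\le1,\qquad z_e=\operatorname{sign}(D\hat\beta)_e\ \text{ if }(D\hat\beta)_e\ne0. \tag{1}$$

Besides Gaussian concentration and Azuma's inequality, we use two results from [17].

* **Sudakov's inequality.** If $m$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their maximum has mean at least $ca\sqrt{\log m}$.
* **Dudley's inequality.** Let a centered process vanish at one point and have sub-Gaussian increments for a metric with diameter $\Delta$ and covering numbers $\mathcal N(x)$. With probability at least $1-2e^{-u^2}$, its supremum is at most $C\big(\int_0^\Delta\sqrt{\log\mathcal N(x)}\,dx+u\Delta\big)$.

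## 2 A Priori Graph Cuts

An **a priori cut procedure** partitions $V$ into cells without seeing $y$, and then labels each cell from the observations in that cell. This is our benchmark.

**Proposition 2.1.** *If $\delta\le\sqrt{\log n}$, there is a partition into $q\ge cM/\log M$ cells with the following property. For each of the $2^q$ unions $A$ of cells, thresholding cell means at $\delta/2$ recovers $\delta1_A$ with probability at least $1-2/M$.*

*Proof.* Let $p=\lceil1024\,\delta^{-2}\log M\rceil\le C\delta^{-2}\log M$. Use $q=\lfloor n/p\rfloor$ cells of size at least $p$. All cell means of $\epsilon$ lie in $(-\delta/16,\delta/16)$, except with probability $2qe^{-p\delta^2/512}\le2/M$. □

Unrestricted estimators do better. For $\delta\le1$, the Gilbert–Varshamov bound gives $e^{cM}$ sets at pairwise distance at least $n/4$. Maximum likelihood among them errs with probability at most $e^{cM-M/32}$.

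## 3 The Edge Lasso

We first extract a deterministic consequence of recovery. For $\emptyset\ne A\subsetneq V$ define

$$h_A=\max_{B\ne A}\frac{|\partial A|-|\partial B|}{|A\triangle B|},\qquad g_A(B)=\frac{|\partial B|-|\partial A|}{h_A}+2|A\triangle B| .$$

Then $h_A\ge|\partial A|/|A|>0$ and $g_A(B)\ge|A\triangle B|$.

**Lemma 3.1.** *There is a universal $C_0\ge1$ such that the following holds for recoverable $A$. Any family of sets $B$ with $g_A(B)\le t$ and pairwise distances at least $r$ has at most $\exp(C_0\delta^2t^2/r)$ members.*

*Proof.* Suppose the first event of Definition 1.1 applies. A piece is a maximal connected set on which $\beta$ is constant. Call it a valley if all adjacent pieces are higher, and a peak if all are lower. On the event, summing (1) gives $\hat\beta\ge\bar\epsilon_Q$ on each valley $Q$ and $\hat\beta\le\delta+\bar\epsilon_P$ on each peak $P$.

Assign to each valley $Q$ a peak $P(Q)$ reached by an ascending path. With probability at least $0.99$, $\max_Q(\bar\epsilon_Q-\bar\epsilon_{P(Q)})\le\delta$. By symmetry of $\epsilon$, the same holds for the absolute values with probability at least $0.98$. Given the peak means, the valley means are independent centered Gaussians, and centering an interval increases its probability. Hence $\max_Q|\bar\epsilon_Q|\le\delta$ with probability at least $0.98$. The same is true for peaks.

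So, with probability at least $0.95$, there is a $\lambda$ for which

$$z=\operatorname{sign}(D1_A)\text{ on }\partial A,\qquad \hat\beta\ge-\delta\text{ on }A,\qquad\hat\beta\le2\delta\text{ off }A.$$

The second event of Definition 1.1 gives the same conclusion. Use $A$ as the only peak and $V\setminus A$ as the only valley, and average $\hat\beta$ over each.

By (1), $(y-\hat\beta)(B)\le\lambda|\partial B|$ for all $B$, with equality for $B=A$. Thus $X_B=\epsilon(B)-\epsilon(A)$ satisfies

$$X_B\le\lambda(|\partial B|-|\partial A|)+2\delta|A\triangle B|\quad\text{for all }B. \tag{2}$$

Let $B^*$ attain $h_A$. By (2) and symmetry, $X_{B^*}<-2\delta|A\triangle B^*|$ has probability at most $0.05$. Outside that event, (2) forces $\lambda h_A\le4\delta$. Since $|\partial B|-|\partial A|+h_A|A\triangle B|\ge0$, it follows that

$$\mathbb P\{X_B\le4\delta g_A(B)\text{ for all }B\}\ge0.9 .$$

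Over the given family, each $X_B$ therefore has standard deviation at most $4\delta t$, and the maximum has median at most $4\delta t$. By concentration its mean is at most $C\delta t$. Apply Sudakov's inequality, using $\operatorname{Var}(X_B-X_{B'})=|B\triangle B'|$. □

For a family $\mathcal A$, let $\Pi(r)$ be the largest size of a subfamily with all pairwise distances in $(r/4,r]$. A subfamily of diameter at most $r$ splits into at most $\Pi(r)$ parts of diameter at most $r/2$. Therefore

$$\operatorname{diam}\mathcal A\le r\quad\Longrightarrow\quad\log|\mathcal A|\le\sum_{i\ge0}\log\Pi(2^{-i}r). \tag{3}$$

**Lemma 3.2.** *A family of recoverable sets of diameter at most $r$ has at most $\exp(C\delta^2r)$ members.*

*Proof.* In a subfamily attaining $\Pi(r)$, choose $A$ with the largest $h_A$. Every member $B$ has $|\partial B|-|\partial A|\le h_B|A\triangle B|$, so $g_A(B)\le3r$. Lemma 3.1 gives $\log\Pi(r)\le36C_0\delta^2r$. Now use (3). □

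## 4 Approximation by A Priori Cuts

Exact recovery must succeed at many locations at once. We show that this forces an isoperimetric inequality, and then use the inequality to build a partition.

Given a family $\mathcal A$ of recoverable sets, let $A_0\in\mathcal A$ maximize $h_A$, and put

$$h=h_{A_0},\qquad f(S)=\frac{|\partial S|}{h},\qquad K^2=\frac{\log M}{64C_0\delta^2},\qquad b_0=K^2M^{1/4}.$$

Then $f(A)\le|A|$ on $\mathcal A$, and $b_0\le M/\delta^2$. In the next two lemmas we assume $K\ge1$, and $M$ may be any number in $[M_0,n\delta^2]$.

Call $S$ **weak** if $|S|\le K^2$ and $f(S)<K\sqrt{|S|}$. In that case $g_{A_0}(A_0\triangle S)\le f(S)+2|S|\le3K\sqrt{|S|}$. By Lemma 3.1, a family of disjoint weak sets with sizes in $[m,2m)$ has at most $\exp(9C_0\delta^2K^2)\le M^{1/4}$ members. Summing over dyadic $m$,

$$\text{disjoint weak sets of size at most $s$ cover at most }4sM^{1/4}\text{ vertices.}\tag{4}$$

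The next proof combines region growing, as in [10], with a Vitali covering.

**Lemma 4.1.** *Let $b\ge b_0$, and let $d\le1$ be a pseudometric on $V$ with $\sum_ew_e\,d(e^+,e^-)\le hb$. Let $r_s(v)$ be the least radius of a closed ball about $v$ containing at least $s$ vertices. For $1\le s\le K^2$,*

$$\sum_vr_s(v)\le Cb\sqrt s/K .$$

*Proof.* Write $O(v,\rho)$ for the open ball. If $r_s(v)>0$, choose $\rho_v\in\{10^{-i}r_s(v):i\ge0\}$ to minimize $|O(v,\rho)|/\rho^2$, and put $m_v=|O(v,\rho_v)|$. Then

$$m_v<s,\qquad r_s(v)\sqrt{m_v}\le\rho_v\sqrt s,\qquad|O(v,\rho_v/10)|\ge m_v/100. \tag{5}$$

Scan these vertices by decreasing $\rho_v$. Select a vertex unless it lies in $O(u,\rho_u)$ for a previously selected $u$. The function $r_s$ is 1-Lipschitz, so

$$\sum_vr_s(v)\le2\sum_{u\text{ selected}}r_s(u)m_u .$$

For selected $u$, the 1-Lipschitz functions $\psi_u=(\rho_u/2-d(u,\cdot))_+$ have disjoint supports. Hence

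$$\sum_u\int_0^{\rho_u/2}f(O(u,t))\,dt=\frac1h\sum_u\|D\psi_u\|_1\le2b .$$

Suppose no ball $O(u,t)$ with $t\in[\rho_u/10,\rho_u/2]$ is weak. By (5), the integral for $u$ is at least $Kr_s(u)m_u/(25\sqrt s)$. Such $u$ contribute at most $50b\sqrt s/K$ to $\sum r_s(u)m_u$.

Each remaining $u$ has a weak ball of size at least $m_u/100$, and these balls are disjoint. By (4) they contribute at most $400sM^{1/4}\le400b_0\sqrt s/K$. □

Let $\ell=\lfloor2\log_2K\rfloor$. A **hierarchy** has $\lfloor n/2^i\rfloor$ disjoint cells of size $2^i$ at each level $0\le i\le\ell$. Each cell above level zero is the union of two children from the level below. Each cell has a root vertex, inherited from one of its children.

A set $U$ **breaks** a cell if it separates the roots of the two children. Let $m_i(U)$ count the broken cells at level $i$. Let $U^{(i)}$ be the union of the level-$i$ cells with root in $U$. Then $U^{(0)}=U$ and

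$$|U\triangle U^{(i)}|\le e_i(U):=2^i+\sum_{1\le k\le i}2^km_k(U),$$

where the first term accounts for vertices in no level-$i$ cell. Put $\mathcal S(b)=\{U:f(U)\le b,\ |U|\le b\}$.

**Lemma 4.2.** *Let $b\ge b_0$, and let $U$ be a random member of $\mathcal S(b)$. There is a random hierarchy, independent of $U$, such that at every level*

$$\mathbb E\,m_i(U)\le\frac{Cb}{K2^{i/2}},\qquad\mathbb E\,e_i(U)\le\frac{Cb\,2^{i/2}}K .$$

*Proof.* Add a point $*$ that never belongs to $U$, and let $d(u,v)$ be the probability that $U$ separates $u$ and $v$. Lemma 4.1 applies on $V$, and $\sum_vd(v,*)\le b$.

For $i\le\ell$, let $W_i$ consist of $*$ and an independent sample of $V$ at rate $2^{-i}$. Put $W_{\ell+1}=\{*\}$, and interpret $r_{2^{\ell+1}}(v)$ as $d(v,*)$. The sample $W_i$ misses a given set of $2^k$ vertices with probability at most $\exp(-2^{k-i})$. So

$$\sum_v\mathbb E\,d(v,W_i)\le\sum_v\Big(r_{2^i}(v)+\sum_{k=i}^\ell e^{-2^{k-i}}r_{2^{k+1}}(v)\Big)\le\frac{Cb\,2^{i/2}}K. \tag{6}$$

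Build the hierarchy independently of these samples. At level $i$, pair the roots by a matching of least $d$-length that omits at most one root. Merge the paired cells, and choose each new root by a fair coin. A given vertex is then a level-$i$ root with probability at most $2^{-i}$.

To bound the matching, join each level-$i$ root to its nearest point in $W_i$. For $i\le k\le\ell$, join each point of $W_k$ to its nearest point in $W_{k+1}$. The result is connected, and by (6) its expected length is at most $Cb/(K2^{i/2})$. Any even set of vertices in a tree can be paired by edge-disjoint paths, so the matching is no longer than this.

The length of the matching is the mean of $m_{i+1}(U)$ given the hierarchy. This proves the first bound. The second follows by summation, since $2^i\le 2^{i/2}b/K$. □

**Theorem 4.3.** *Let $M_0/\delta^2\le a\le n$ and $0<\eta\le1$. There is a random partition of $V$, with law depending only on $G,\delta,a,\eta$, such that:*

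1. *every cell has at least $c\eta^2\delta^{-2}\log(a\delta^2)$ vertices;*
2. *for every recoverable $A$ with $|A|\le a$, the expected distance from $A$ to the nearest union of cells is at most $\eta a$.*

*Proof.* Let $\mathcal A$ be the family of these sets, and use $a\delta^2$ in place of $M$. Then $\mathcal A\subset\mathcal S(a)$ and $a\ge b_0$. For a small constant $c'$, take the largest $i\ge0$ with $2^{i/2}\le c'\eta K$. If there is none, singletons satisfy the theorem.

Otherwise use the level-$i$ cells of Lemma 4.2, adding the leftover vertices to one cell. For every distribution on $\mathcal A$, this gives a partition satisfying (1) with mean distance at most $\eta a$. The minimax theorem for finite games gives one random partition that works for every $A$. □

**Corollary 4.4.** *On every graph there is a randomized a priori cut procedure with the following property. For every recoverable $A$ and $\beta=\delta1_A$, the expected fraction of mislabeled vertices is at most $C\sqrt{\log\log M/\log M}$.*

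*Proof.* Apply Theorem 4.3 with $a=n$, and threshold cell means at $\delta/2$. A cell of size $s$ whose minority fraction is at most $1/4$ gets its majority label, except with probability $e^{-s\delta^2/32}$. The expected error fraction is thus at most $5\eta+M^{-c\eta^2}$. Take $\eta=C\sqrt{\log\log M/\log M}$. □

## 5 The Number of Recoverable Patterns

Theorem 4.3 does not count the recoverable sets, because a small fraction of the vertices could carry most of the information. We begin with separated families. From here on $M=n\delta^2$, so $n/K^2=64C_0M/\log M$.

**Lemma 5.1.** *Let $1/K\le\eta\le1$. A subfamily of $\mathcal S(4n)$ with pairwise distances at least $\eta n$ has log-cardinality at most $C\frac{n}{\eta K^2}\log\frac e\eta$. Moreover $\log|\mathcal S(4n)|\le C\frac nK\log(eK)$.*

*Proof.* Apply Lemma 4.2 to a uniform member of the subfamily. Take the largest $i\ge0$ with $2^{i/2}\le c\eta K$, or $i=0$ if there is none. By Markov's inequality, there is a hierarchy for which half the members satisfy $|U\triangle U^{(i)}|<\eta n/2$ and break at most $k=Cn/(\eta K^2)$ cells above level $i$. These members have distinct $U^{(i)}$.

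The set $U^{(i)}$ is determined by the broken cells above level $i$ and by the labels of the roots of parentless cells at levels $i$ and above. There are at most $n/2^i\le Ck/\eta$ cells above level $i$, so the broken ones can be chosen in $\exp(Ck\log(e/\eta))$ ways. The parentless cells number at most $2n/K^2+\ell-i$, and $\ell-i\le C\log(e/\eta)$. This proves the first claim.

For the second take $\eta=1/K$. Then $i=0$, and no separation is needed. □

For $0<\gamma\le1$, call $A$ **$\gamma$-feasible** if there is a vector $z$ such that

* $z=\operatorname{sign}(D1_A)$ on $\partial A$, and $|z_e|\le1-\gamma$ elsewhere;
* $D^\top z$ is constant on each component of $A$ and of $V\setminus A$.

This is the noiseless strict dual feasibility condition on which the sparsistency theorem of [15] rests.

**Theorem 5.2.** *For every connected weighted graph and every $\delta$ with $M=n\delta^2\ge M_0$:*

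**(a)** $\displaystyle\log N(G,\delta)\le C\,\frac M{\log M}\,\log^7\Big(e+\frac{\log M}{\delta^2}\Big)$.

**(b)** $\displaystyle\log N(G,\delta)\le CM\sqrt{\frac{\log\log M}{\log M}}$.

**(c)** *For $0<\eta\le1$, a family of recoverable sets with pairwise distances at least $\eta n$ has log-cardinality at most $C\eta^{-1}\log(e/\eta)\,M/\log M$.*

**(d)** *The family of $\gamma$-feasible recoverable sets has log-cardinality at most $C\gamma^{-2}M/\log M$.*

*Proof.* If $K$ is below any fixed constant, all four bounds follow from $N\le2^n$. So assume $K$ is large. Part (c) is Lemma 5.1, whose second claim covers $\eta<1/K$.

For (b), put $\eta=\sqrt{\log\log M/\log M}$. By (c), $\exp(C\eta M)$ balls of radius $\eta n$ cover the recoverable sets. By Lemma 3.2 each ball contains at most $\exp(C\eta M)$ of them.

For (d), let $z$ witness feasibility of $A$. On a component $P$ of $A$ or its complement, $|D^\top z|=|\partial P|/|P|$. This is at most $h_A$, because $|\partial(A\triangle P)|=|\partial A|-|\partial P|$. Hence, for any $B$,

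$$|\partial B|-\gamma\,w(\partial B\setminus\partial A)\ge\langle z,D1_B\rangle\ge|\partial A|-h_A|A\triangle B| .$$

If $B$ is also in the family, adding the symmetric inequality gives

$$f(A\triangle B)\le2|A\triangle B|/\gamma .$$

Choose $s=2^i$ maximal with $\sqrt s\le c\gamma K$. If there is no such $s\geq 1$, the bound $2^n$ suffices.

Let $b_0\le r\le n$, take a subfamily attaining $\Pi(r)$, and fix a member $B$. The sets $U=A\triangle B$ lie in $\mathcal S(2r/\gamma)$. By Lemma 4.2, for some hierarchy half of them satisfy $|U\triangle U^{(i)}|\le r/8$. Their approximations are distinct unions of at most $2r/s$ cells. So $\log\Pi(r)\le C(r/s)\log(en/r)$.

In (3), these scales contribute at most $Cn/s\le C\gamma^{-2}M/\log M$. By Lemma 3.2, the scales below $b_0$ contribute at most $C\delta^2b_0\le CM^{1/4}\log M$. This proves (d).

Part (a) is proved in Section 7. Without feasibility, the difference of two nearby recoverable sets can have a large boundary, so the preceding argument fails. We instead construct a random procedure that outputs each of many recoverable sets with a probability bounded below. □

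### 5.1 Examples

The first example separates the edge lasso from both competitors. The second shows that Theorem 5.2 is sharp or nearly so.

#### 5.1.1 Half-Planes in the 2D Grid

Let $G$ be the unweighted $L\times L$ grid, with $n=L^2$ and $4\mid L$. Let $\mathcal H$ consist of the sets formed by the first $k$ columns or the first $k$ rows, for $L/4\le k\le3L/4$. The negative result for grids in [15] uses a vertex incident to two boundary edges, and these patterns have none.

**Proposition 5.3.** *If $\delta\ge Cn^{-1/4}\sqrt{\log n}$, the edge lasso with $\lambda=\delta L/16$ is sparsistent uniformly over $\beta=\delta1_A$, $A\in\mathcal H$. If $\delta=o(\sqrt{\log n})$, this is false for edge thresholding and for every a priori cut procedure with a fixed partition.*

*Proof.* Let $A$ be the first $k$ columns, and let $c_i$ be the mean noise in column $i$. Except with probability $Cne^{-c\delta^2L}$, all $|c_i|\le\delta/64$, and all partial sums of $\epsilon_v-c_i$ along columns are at most $\lambda$ in absolute value.

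Set $\hat\beta=\bar y_A-\lambda/k$ on $A$ and $\hat\beta=\bar y_{V\setminus A}+\lambda/(L-k)$ elsewhere. The first value is the larger. In column $i$ of $A$,

$$y_v-\hat\beta_v=(\epsilon_v-c_i)+(c_i-\bar\epsilon_A+\lambda/k).$$

Define $\lambda z$ on vertical edges by partial sums of the first term, and on horizontal edges by partial sums of the second. The second term is positive and sums to $\lambda$ along each row of $A$. Treat the complement symmetrically. Then (1) holds.

Edge thresholding fails by [15, Theorem 2.1]. A partition in which every member of $\mathcal H$ is a union of cells has the $n/4$ central vertices as singletons. Each is mislabeled with probability at least $\Phi(-\delta/2)$ under one of its two labels. So for $k=L/4$ or $k=3L/4$, the probability of exact recovery is at most $\exp(-n\Phi(-\delta/2)/8)\to0$. □

#### 5.1.2 A Weighted Nested Complete Graph

**Proposition 5.4.** *If $\delta\le\sqrt{\log n}$, some weighted graph has $\exp(cM/\log M)$ recoverable sets that are $1$-feasible and have pairwise distances at least $n/8$.*

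*Proof.* Take the cells of Proposition 2.1, and write $T(u)$ for the cell of $u$. Join all pairs of vertices, with weight $\omega$ within cells and weight $1$ between cells. Let $A$ be a union of between $q/3$ and $2q/3$ cells, so that both sides have at least $n/4$ vertices.

For $\beta=\delta1_A$ and $\lambda=\delta/(2n)$, set $\hat\beta=\bar y_A-\lambda|V\setminus A|$ on $A$ and $\hat\beta=\bar y_{V\setminus A}+\lambda|A|$ elsewhere. For an edge with head $u\in A$ and tail $v\in A$, set

$$z_{uv}=\frac{\bar\epsilon_{T(u)}-\bar\epsilon_{T(v)}}{\lambda|A|}\ \text{ between cells},\qquad z_{uv}=\frac{\epsilon_u-\epsilon_v}{\lambda\omega|T(u)|}\ \text{ within a cell}.$$

Do likewise off $A$, and put $z=\operatorname{sign}(D1_A)$ on $\partial A$. For large $\omega$, the bound on cell means in Proposition 2.1 shows that (1) holds, with the correct sign, with probability at least $0.99$. Setting $\epsilon=0$ shows 1-feasibility. The Gilbert–Varshamov argument gives $e^{cq}$ such unions that differ pairwise in at least $q/4$ cells. □

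## 6 Discussion

The edge lasso can locate a boundary exactly where a fixed partition cannot. On every graph, however, a priori cuts label all but a vanishing fraction of the vertices of any pattern that it recovers, as $M\to\infty$. The logarithm of the number of such patterns is always $o(M)$. Under strict dual feasibility, or for well separated patterns, its largest possible order is exactly $M/\log M$, the order achieved by averaging over cells.

Two gaps remain. Without either restriction, our upper and lower bounds differ by a factor $(\log\log n)^7$ when $\delta\ge(\log n)^{-O(1)}$, and by up to $\sqrt{\log M\log\log M}$ for smaller $\delta$. Also, Theorem 4.3 proves that the partition exists but gives no efficient algorithm for it.

## 7 Supplementary Material

We prove Theorem 5.2(a). The counting principle is that of random contraction [8], which Quanrud [13] extended to closed sets of submodular functions. Those arguments contract one element at a time. Here we contract thin random sets at many scales, obtained by percolation on the hierarchy (compare [11]). General tree approximations of cuts [14] lose a factor $\log n$, which is too much for our purpose, so we use Lemma 4.2 instead.

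We may assume that $K$ is large. We may also assume $K\le M^{1/4}$, since otherwise (a) follows from (b). Then $n\le M^2$.

We have $|\partial A|/n\le h_A\le|\partial A|$, and $|\partial A|$ is within a factor $n^2$ of some edge weight. So the values $h_A$ meet $O(n^2\log n)$ dyadic intervals. At an additive cost $O(\log M)$, it suffices to bound $\log|\mathcal A|$ for a family of recoverable sets with $h/2\le h_A\le h$.

Define

$$\phi(B)=f(B)+2|B|,\qquad F(Y)=\min_{B\supset Y}\phi(B),\qquad F(Z\mid Y)=F(Y\cup Z)-F(Y).$$

The function $F$ is increasing and submodular, so $F(Z\mid Y)$ is nonincreasing in $Y$. For $A\in\mathcal A$, the definition of $h_A$ gives

$$\phi(B)-\phi(A)\ge|B\setminus A|-3|A\setminus B|. \tag{7}$$

Consequently

$$F(A)=\phi(A)\le3n,\qquad F(A)-F(Y)\le3|A\setminus Y|\quad\text{for }Y\subset A. \tag{8}$$

For $B\supset A$ and $\rho=h_A/h\in[1/2,1]$,

$$\phi(B)-\phi(A)=\rho\,g_A(B)+2(1-\rho)|B\setminus A|\ge g_A(B)/2. \tag{9}$$

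With $c_1$ small and then $C_1$ large, put

$$J=\lfloor\log_2K\rfloor+1,\qquad\Gamma_j=\frac{c_1K2^j}{J^2}\quad(0\le j<J),\qquad\Theta=\frac{C_1nJ^4}{K^2}.$$

For large $K$ we have $1\le\Gamma_0\le K$, $\Gamma_j\le n$, $\Theta\ge1$ and $\Theta\Gamma_{J-1}\ge n$.

Given sets $Z_j(v)\subset V$, call $v$ **$j$-exceptional** for $A$ if either

* $v\in A$ and $Z_j(v)\not\subset A$, or
* $v\notin A$ and $F(Z_j(v)\mid A)<\Gamma_j$.

**Lemma 7.1.** *There are sets $Z_j(v)$, with $Z_0(v)=\{v\}$, such that at least half of the $A\in\mathcal A$ have at most $\Theta\Gamma_j$ $j$-exceptional vertices for every $j$, and at most $KM^{1/4}$ $0$-exceptional vertices.*

*Proof.* Apply Lemma 4.2 with $b=n$ to a uniform $A\in\mathcal A$. For each cell $T$ at level $2j$, declare $T$ alive and descend the hierarchy. A live cell at a positive even level keeps one child, chosen by a fair coin. A live cell at an odd level keeps both children. Let $Z_T$ be the set of $2^j$ surviving vertices.

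Put $Z_j(v)=Z_T$ for $v\in T$, and $Z_j(v)=\emptyset$ if $v$ lies in no cell at level $2j$. Let $Z_j$ be the union of these $Z_T$.

*Step 1: $A$ rarely separates $v$ from $Z_j(v)$.* A cell at level $i$ inside $T$ is alive with probability at most $2^{i/2-j}$. If no live cell is broken, all of $Z_T$ lies on the same side of $A$ as the root of $T$. Count the vertices $v$ that are uncovered, or for which $\{v\}\cup Z_j(v)$ meets both sides of $A$. The expected count is at most

$$\mathbb E\,e_{2j}(A)+4^j\sum_{i\le2j}2^{i/2-j}\,\mathbb E\,m_i(A)\le CJn2^j/K .$$

By Markov's inequality, with probability at least $7/8$ the count is at most $CJ^2n2^j/K$ for all $j$.

*Step 2: sets with small boundary contain little more than their share of $Z_j$.* Fix the hierarchy and $x\in\mathbb R^V$, and reveal the coins from the top down. The coin at a live cell $Q$ of level $2i$, with children $Q_1,Q_2$, changes the conditional mean of $x(Z_j)$ by $\pm2^{-i}(x(Q_1)-x(Q_2))$. This is at most $\|x|_Q\|_2$ in absolute value. By Azuma's inequality, $x(Z_j)$ is sub-Gaussian with variance proxy $J\|x\|_2^2$.

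By Lemma 5.1, the Euclidean entropy integral of $\{1_S:S\in\mathcal S(4n)\}$ is at most

$$C\sqrt{\frac nK}\sqrt{\frac{nJ}K}+C\int_{\sqrt{n/K}}^{\sqrt n}\frac{n\sqrt J}{Kx}\,dx\le\frac{CnJ^{3/2}}K .$$

Apply Dudley's inequality with $u=\sqrt J$, and use $K^2\le n$. With probability at least $7/8$,

$$|Z_j\cap S|\le2^{-j}|S|+C_2nJ^2/K\quad\text{for all $j$ and all }S\in\mathcal S(4n). \tag{10}$$

Fix a hierarchy and coins for which (10) holds and the conclusion of Step 1 holds for at least half of $\mathcal A$. Take $c_1\le1/(2C_2)$.

*Step 3: few sets $Z_T$ outside $A$ have $F(Z_T\mid A)<\Gamma_j$.* Suppose that $k=\lceil n/\Gamma_j\rceil$ cells at level $2j$ have $Z_T\cap A=\emptyset$ and $F(Z_T\mid A)<\Gamma_j$. Choose $B_T\supset A\cup Z_T$ with $\phi(B_T)-\phi(A)<\Gamma_j$. Let $B=\bigcup_TB_T$ and $S=B\setminus A$.

The set $A$ minimizes $\phi$ among its supersets, so submodularity gives $\phi(B)-\phi(A)\le k\Gamma_j\le2n$. Thus $f(B)\le3n$ and $f(S)\le4n$. Also $|Z_j\cap S|\ge k2^j\ge2C_2nJ^2/K$. By (10), $|S|\ge k4^j/2$.

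Add the sets $B_T$ to $A$ one at a time. Each adds fewer than $\Gamma_j$ vertices, by (7). So the number that add at least $4^j/4$ new vertices is at least

$$\frac{k4^j}{4\Gamma_j}\ge\frac n{4K^2}>M^{1/4}.$$

These sets have pairwise distances at least $4^j/4$, and $g_A(B_T)\le2\Gamma_j$ by (9). Lemma 3.1 allows at most $\exp(16C_0\delta^2\Gamma_0^2)\le M^{1/4}$ of them, a contradiction.

Hence the cells in question cover at most $n4^j/\Gamma_j=J^2n2^j/(c_1K)$ vertices. Together with Step 1, this gives at most $\Theta\Gamma_j$ exceptional vertices when $C_1$ is large.

Finally, each $0$-exceptional vertex lies in $B\setminus A$ for some $B\supset A$ with $\phi(B)-\phi(A)<\Gamma_0$. By (9) and Lemma 3.1 with $r=1$, there are at most $M^{1/4}$ such $B$. By (7), each has $|B\setminus A|\le K$. □

*Proof of Theorem 5.2(a).* The following procedure takes an integer $t$ and a set $X$, and grows a set $Y$ from $\emptyset$. Call $v$ **$j$-costly** if $F(Z_j(v)\mid Y)\ge\Gamma_j$. Repeat these steps.

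1. While some $v\notin Y\cup X$ is not $0$-costly, add it to $Y$.
2. Put $R=t-F(Y)$. If $R<1$, output $Y$ and stop.
3. Let $k$ be the largest level with $\Theta\Gamma_k\le R/(32J)$, or $k=0$ if there is none. For $j<k$, let $V_j$ be the set of vertices that are $j$-costly but not $(j+1)$-costly.
4. If some $|V_j|\ge R/(8J)$, take the least such $j$, draw $v$ uniformly from $V_j$, and add $Z_j(v)$ to $Y$. Call this a *fine move*.
5. Otherwise draw a uniform $k$-costly vertex $v$ and add $Z_k(v)$ to $Y$, aborting if there is none. Call this a *coarse move*.

Let $A$ satisfy Lemma 7.1. Run the procedure with $t=\lceil F(A)\rceil$ and with $X$ the set of $0$-exceptional vertices, all of which lie outside $A$. We bound from below the probability that $Y$ stays inside $A$.

While $Y\subset A$, submodularity shows that

$$\text{every $v\notin A$ that is not $j$-exceptional is $j$-costly.}\tag{11}$$

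In particular, step 1 keeps $Y\subset A$. After step 1, every vertex of $A\setminus Y$ is $0$-costly. So the procedure stops at step 2 exactly when $Y=A$. If it does not stop, (8) gives $R\le4|A\setminus Y|\le 4n$.

*Fine moves.* Suppose $v\in V_j$ and $Z_j(v)\not\subset A$. If $v\in A$, it is $j$-exceptional. If $v\notin A$, it is $(j+1)$-exceptional by (11). The move therefore leaves $A$ with probability at most

$$\frac{3\Theta\Gamma_j}{|V_j|}\le\frac{24J\Theta\Gamma_j}R\le\frac38 .$$

It stays inside $A$ with probability at least $\exp(-48J\Theta\Gamma_j/R)$, and it lowers $R$ by at least $\Gamma_j$.

The intervals $(R-\Gamma_j,R]$ of successive fine moves are disjoint and lie in $[\Theta,4n]$. Hence $\sum\Gamma_j/R\le\log(4K^2)\le CJ$. The product of the success probabilities of all fine moves is at least $\exp(-CJ^2\Theta)$.

*Coarse moves.* Each vertex of $A\setminus Y$ is $k$-costly or lies in some $V_j$ with $j<k$. So at least $R/4-R/8$ vertices of $A$ are $k$-costly. At most $R/32$ of them are $k$-exceptional, and none are if $k=0$. The move thus stays inside $A$ with probability at least $R/(16n)$.

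Since $\Theta\Gamma_{J-1}\ge n$, we have $k<J-1$. By the choice of $k$, the move lowers $R$ by at least $\Gamma_k\ge\max\{1,R/(64J\Theta)\}$. So at most $C\min\{J\Theta,n2^{-i}\}$ coarse moves have $R\in(2n2^{-i},4n2^{-i}]$. The negative logarithms of their success probabilities sum to at most

$$C\sum_{i\ge0}(i+1)\min\{J\Theta,n2^{-i}\}\le CJ^3\Theta .$$

These bounds hold along every run that stays inside $A$, and every such run terminates. So the procedure outputs $A$ with probability at least $\exp(-CJ^3\Theta)$.

For a fixed input $(t,X)$, the output probabilities sum to at most one. There are at most $(3n+1)(n+1)^{KM^{1/4}}$ relevant inputs. Since half of $\mathcal A$ satisfies Lemma 7.1,

$$\log|\mathcal A|\le CJ^3\Theta+C\sqrt M\log M\le C\,\frac M{\log M}\,J^7 .$$

Finally $J\le C\log(e+\delta^{-2}\log M)$, which proves (a). □
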